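# A Counting Proof of the Irreversibility of Ranked Belief Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Hunter showed that belief change in *ranked preferential models* (RPMs) cannot always be undone by believing, disbelieving or suspending judgment on the proposition that caused it. His proof assumes at least four worlds and two axioms for iterated change. We obtain the theorem from a single count, using only three or more worlds and the standard rule for one step of revision. The same count covers his extension to numerical strengths of belief derived from the ranking.

## 1 INTRODUCTION

Ranked preferential models represent a state of belief by an ordering of possible worlds (Lehmann, 1989). Spohn (1988) objected that such an ordering carries too little information for repeated belief change. He examined two rules for revising it and rejected both, partly on grounds of irreversibility. Hunter (1991) turned the objection into a theorem: no rule satisfying two natural axioms of iteration is reversible. Later work has obtained reversibility from richer states, such as the polynomials of Benferhat, Dubois, Lagrue, and Papini (2002), and has asked which orderings particular rules can reach through sequences of arbitrary inputs (Liberatore, 2025).

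The purpose of this paper is to give a simpler proof of Hunter's theorem. His argument, the only earlier proof known to us, has four steps. It derives from the axioms that revision preserves order inside a proposition and inside its negation. It uses this to compute that two particular rankings have the same revision. It then examines the inputs that might restore them. Finally, it transfers the example from four worlds to arbitrary sets of worlds.

We replace these steps with one count: there are thirteen rankings to be restored, and at most nine can be reached. The framework is Hunter's, and the idea that revision loses information is his and Spohn's. Our contribution is a choice of proposition for which the loss can be counted without knowing anything about iteration.

We first recall the semantics, then prove the theorem, and finally treat numerical strengths.

## 2 SEMANTICS FOR BELIEF CHANGE

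Let $W$ be a set of worlds, finite or infinite. Following Hunter, we count every subset of $W$ as a proposition, and we write $\neg A$ for $W \setminus A$. An RPM, or *ranking*, is a well-ordered partition $\langle E_0, E_1, \ldots \rangle$ of $W$ into non-empty cells, with the more plausible worlds first. The agent believes exactly the propositions that include $E_0$. The *rank* of a non-empty proposition is the index of the first cell that meets it.

An *epistemic input* is a pair $\langle A, \alpha \rangle$, where $A$ is a proposition and $\alpha$ is one of three attitudes: belief, disbelief, or suspension of judgment. Inputs that demand belief in a contradiction are set aside. A *revision rule* $f$ takes a ranking and an input to a new ranking. The one-step semantics of RPMs fixes the first cell of the result:

(U) The first cell of $f(r, \langle A, \text{belief} \rangle)$ is $E \cap A$, where $E$ is the first cell of $r$ that meets $A$.

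We assume nothing about the later cells, and nothing about how $f$ treats the other two attitudes.

## 3 ITERATED BELIEF CHANGE AND REVERSIBILITY

Write $\mathbf{B}^*_A$ for the set of beliefs held after coming to believe $A$. Hunter's axioms for iteration, now familiar as the first two postulates of Darwiche and Pearl (1997), are:

(B9) If $B \subseteq A$, then $(\mathbf{B}^*_A)^*_B = \mathbf{B}^*_B$.

(B10) If $B \subseteq \neg A$, then $(\mathbf{B}^*_A)^*_B = \mathbf{B}^*_B$.

His reversibility condition asks that any input can be undone by a second input on the same proposition:

(R) For every ranking $r$ and input $\langle A, \alpha \rangle$, there is an attitude $\beta$ with $f(f(r, \langle A, \alpha \rangle), \langle A, \beta \rangle) = r$.

His theorem states that, given at least four worlds, no rule obeying (U), (B9) and (B10) satisfies (R). It is a special case of the following.

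**Theorem.** *If $W$ has at least three worlds, no revision rule satisfies both* (U) *and* (R).

*Proof.* Choose two worlds $b$ and $c$, and let $A$ be the non-empty set of all the others. Call a ranking *plain* if $A$ lies within a single cell. The plain rankings are just the orderings, with ties allowed, of the three items $A$, $\{b\}$, $\{c\}$. There are thirteen of them: six with no tie, six with exactly two items tied, and one with all three tied.

By (U), coming to believe $A$ turns any plain ranking into a ranking whose first cell is $A$. Only $b$ and $c$ remain to be placed, so the result is one of

$$\langle A, \{b\}, \{c\} \rangle, \qquad \langle A, \{c\}, \{b\} \rangle, \qquad \langle A, \{b, c\} \rangle.$$

From these three rankings, the three attitudes to $A$ lead to at most nine rankings. Since $9 < 13$, some plain ranking cannot be restored, and (R) fails. ∎

### 3.1 USING NUMERICAL STRENGTHS OF BELIEF

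Hunter also shows that it does not help to let inputs carry strengths, if the strengths are derived from the ranking. He requires two things of the numerical degree of disbelief $d_r$ associated with a ranking $r$:

(i) $d_r(\{w\}) = g(\text{rank of } \{w\} \text{ in } r)$, for a fixed function $g$.

(ii) For non-empty $X$ and $Y$, $d_r(X) < d_r(Y)$ iff the first cell of $r$ that meets $X \cup Y$ misses $Y$.

As he observes, these conditions force $d_r(X) = g(\text{rank of } X \text{ in } r)$. Indeed, if $w$ is a world of least rank in $X$, then by (ii) neither of $d_r(X)$ and $d_r(\{w\})$ is less than the other, and (i) applies.

An attitude to $A$ is now a strength: it specifies the degrees of disbelief that $A$ and $\neg A$ have in the revised ranking. An input that restores $r$ must therefore specify $d_r(A)$ and $d_r(\neg A)$. As the first input we take belief in $A$ at any strength for which (U) holds.

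Keep the $A$ of the proof above. In a plain ranking, the ranks of $A$ and $\neg A$ form one of the four pairs

$$(0,0), \qquad (0,1), \qquad (1,0), \qquad (2,0),$$

because one of the two ranks is $0$, at most two cells precede $A$, and at most one precedes $\neg A$. There are thus three possible revised rankings and at most four possible pairs of degrees. Since $3 \times 4 < 13$, two distinct plain rankings have both the same revision and the same degrees of disbelief in $A$ and $\neg A$. Restoring either one calls for the same input in the same state, so they cannot both be restored. Hence (R) fails here too, again for any $W$ with at least three worlds and without (B9) or (B10).

## 4 DISCUSSION

The bound of three worlds cannot be lowered. If there are two worlds and $A$ contains just one of them, the three rankings correspond exactly to the three attitudes to $A$. Let $f$ return the ranking that has the requested attitude, and let inputs on $W$ or $\emptyset$ change nothing. Then (U) and (R) hold. So do (B9) and (B10), since revision by a single world has the same first cell from every ranking.

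The count also shows that, when $W$ is infinite, no finite enlargement of the stock of attitudes will help. Let $F(m)$ be the number of rankings of $m$ items (the ordered Bell number), and leave $m$ worlds outside $A$ instead of two. There are $F(m+1)$ plain rankings, and belief in $A$ sends them into the $F(m)$ rankings with first cell $A$. If there are $k$ attitudes, (U) and (R) therefore require $F(m+1) \le kF(m)$ for all $m \ge 1$. This gives $n! \le F(n) \le k^{n-1}$ for all $n \ge 1$, which is false for large $n$.

The irreversibility that Hunter found is thus independent of his axioms for iteration. Ordinary one-step revision already discards more information than a single qualitative input can put back.

### References

Benferhat, S., Dubois, D., Lagrue, S., and Papini, O. (2002). Making revision reversible: an approach based on polynomials. *Fundamenta Informaticae* 53(3–4).

Darwiche, A., and Pearl, J. (1997). On the logic of iterated belief revision. *Artificial Intelligence* 89, 1–29.

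Hunter, D. (1991). Non-monotonic reasoning and the reversibility of belief change. *Proceedings of the Seventh Conference on Uncertainty in Artificial Intelligence*. arXiv:1303.5723.

Lehmann, D. (1989). What does a conditional knowledge base entail? *Proceedings of the First International Conference on Principles of Knowledge Representation and Reasoning*.

Liberatore, P. (2025). Iterated belief revision: from postulates to abilities. arXiv:2507.02319.

Spohn, W. (1988). Ordinal conditional functions: a dynamic theory of epistemic states. In W. L. Harper and B. Skyrms (eds.), *Causation in Decision, Belief Change, and Statistics*, vol. II, 105–134. Kluwer.
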